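# On the Stability of the Optimal Discriminator in GANs with Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Generative Adversarial Network (GAN) is trained with regularized Optimal Transport (OT), every generator step changes the cost matrix and moves the optimal discriminator. We determine how far it can move in the uniform norm, with no assumption on the number of points or their weights. For costs in $[0,\Delta]$ and regularization weight $\lambda$, the worst-case Lipschitz constant is $\Theta(e^{\Delta/(3\lambda)})$ for the KL regularizer, but only $\Theta(\Delta/\lambda)$ for the norm-2 regularizer. The latter is the best of all power regularizers: the constant is $\Theta((\Delta/\lambda)^{1/(r-1)})$ for exponents $1<r\le2$ and infinite for $r>2$. We also find the exact exponents for generators with a low-dimensional latent space. Finally, for the quadratic cost in the plane, moving the generated points by $\delta$ moves the discriminator by $\Theta(1/\log^2(1/\delta))$ in the worst case over $\lambda$. In dimension three or more, no modulus of continuity is uniform in $\lambda$.

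## 1 Introduction

Training a GAN with a regularized OT objective alternates between solving a dual problem for the discriminator and taking a gradient step for the generator. Each dual problem is started from the previous solution, so it matters how far that solution moves in one step.

Sanjabi, Ba, Razaviyayn and Lee [1] analyze this scheme for the KL and norm-2 regularizers. They show that the optimal *plan* is Lipschitz in the generator parameters, with a constant of order $1/\lambda$. For the *discriminator*, which is what the algorithm stores, they treat only KL, and their bound involves the inverse of the smallest entry of the plan [1, Theorem I.1]. This bound worsens as points are added, which they suggest is a drawback of the dual formulation [1, Remark I.1.2].

We ask which regularizer makes the optimal discriminator move least, and what the worst case is. For both regularizers of [1], the worst case turns out to be bounded independently of the number of points. However, the two bounds are exponentially far apart.

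### 1.1 Related works and contributions

For KL, the contraction of Sinkhorn's iteration in Hilbert's metric [3] yields a Lipschitz constant $O(e^{\Delta/\lambda})$. The general uniform-norm estimates for perturbed marginals [4, 5] also have exponential constants. Polynomial constants are known for the gradients of the potentials in $L^2$ with the quadratic cost [6], and for empirical potentials under geometric assumptions [7].

For norm-2, the closest work is by González-Sanz and Nutz [8]. They prove local Lipschitz stability of the potentials in the uniform norm, under regularity assumptions on the cost and the marginals. Without such assumptions the potentials need not be unique [9]. For unregularized OT, Ford [10] bounds the diameter of the set of potentials when one support is close to a regular connected set.

Most of these works also let the weights of the points change. A generator step moves points but keeps their weights, and we use this to remove all assumptions on the distributions.

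- We find the Lipschitz constant for bounded costs, up to constant factors, for KL and for every power regularizer (Theorem 3.1).
- For a $k$-dimensional latent space, we show that it is of order $\lambda^{-k}$ for KL and, up to one logarithm, $\lambda^{-k/(k+1)}$ for norm-2 (Theorem 4.1).
- For the quadratic cost in dimension at least two, we find the best modulus of continuity that is uniform in $\lambda$ (Theorem 4.2).

We borrow the correspondence between random walks and electrical networks [15], the block approximation of plans [11], and Minty's change of variables [14]. The lower bounds of Section 4 adapt Whitney's function that is not constant on a connected set of critical points [12]. Lemma 4.3 is a quantitative, discrete relative of a theorem of Besicovitch and Schoenberg on plane arcs [13].

## 2 Background

As in [1], the codes $\mathcal X$ and the data $\mathcal Y$ are finite sets with positive probability weights $\mathbf q$ and $\mathbf p$. We write $c(x,y)$ for the cost between the generated point $G_\theta(x)$ and $y$. A plan is written $\pi(x,y)=\mathbf q(x)\mathbf p(y)m(x,y)$. Regularized OT minimizes $\sum\pi c+\lambda I_r(\pi)$, where
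$$I_1(\pi)=\mathbb E_{\mathbf q\times\mathbf p}[m\log m],\qquad I_r(\pi)=\tfrac1r\,\mathbb E_{\mathbf q\times\mathbf p}[m^r]\quad(r>1).$$
Thus $r=1$ is KL and $r=2$ is norm-2.

### 2.1 Dual formulation

A discriminator is a pair $(\phi,\psi)$, with violation function $V(x,y)=\phi(x)-\psi(y)-c(x,y)$. Put $M(v)=e^{v/\lambda}$ for $r=1$, and $M(v)=(v_+/\lambda)^\beta$ with $\beta=1/(r-1)$ for $r>1$.

The pair is optimal if and only if $\pi=\mathbf q\mathbf p\,M(V)$ has marginals $\mathbf q$ and $\mathbf p$, and $\pi$ is then the unique optimal plan [1, 2]. (For KL we have absorbed a constant into $\phi$.) If the support of $\pi$ is a connected bipartite graph, the optimal pair is unique up to a common additive constant.

Comparing the marginal equations of two rows gives
$$|\phi(x)-\phi(\tilde x)|\le\max_y|c(x,y)-c(\tilde x,y)|,\tag{1}$$
and likewise for $\psi$. So for costs in $[0,\Delta]$, each row of $V$ has oscillation at most $2\Delta$. Since $M(V)$ averages to one on each row,
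$$|V-M^{-1}(1)|\le2\Delta.\tag{2}$$

### 2.2 Measuring the movement

Let $c'$ be a second cost, and mark its objects with a prime. Set $\xi=c'-c$ and $\epsilon=\|\xi\|_\infty$. On the disjoint union of $\mathcal X$ and $\mathcal Y$, define the measure $\mu=\mathbf q+\mathbf p$ and the function
$$a(x)=\phi'(x)-\phi(x),\qquad a(y)=\psi'(y)-\psi(y).$$
Then $\operatorname{osc}a=\max a-\min a$ is twice the uniform distance between the discriminators, modulo constants. We define
$$\mathsf D(c,c')=\sup_{(\phi,\psi)\text{ optimal for }c}\ \ \min_{(\phi',\psi')\text{ optimal for }c'}\operatorname{osc}a.$$
This quantity satisfies the triangle inequality. By (2), the minimum is attained and $\mathsf D\le10\Delta$. In all upper bounds, $(\phi',\psi')$ denotes a minimizer. Implicit constants depend only on $r$ and on the dimensions $k,d$ when these appear.

## 3 Stability for bounded costs

Let $K_r$ be the supremum of $\mathsf D(c,c')/\|c-c'\|_\infty$ over all finite weighted sets and all costs $c\ne c'$ with values in $[0,\Delta]$.

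**Theorem 3.1.** *Let $\Delta\ge\lambda>0$.*

- *For KL, $K_1\asymp e^{\Delta/(3\lambda)}$.*
- *For $1<r\le2$, $K_r\asymp(\Delta/\lambda)^{\beta}$. Explicitly, $K_r\le25\beta(1+4\Delta/\lambda)^\beta$.*
- *For $r>2$ and $\Delta\ge2^r\lambda$, $K_r=\infty$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Remark 3.1.1.** *Suppose that the cost lies in $[0,\Delta]$ and is $L_0$-Lipschitz in $\theta$, as in [1, Theorem 3.1]. With the norm-2 regularizer, a step from $\theta$ to $\theta'$ gives*
$$\mathsf D\le25\,(1+4\Delta/\lambda)\,L_0\|\theta-\theta'\|.$$
*The discriminator therefore has the same $1/\lambda$ stability that [1] proves for the plan, for any data and in any dimension.*

Our main tool is an exact linearization. Let $w=(M(V')-M(V))/(V'-V)$, taken to be the right derivative of $M$ where $V=V'$. Put $C(x,y)=C(y,x)=\mathbf q(x)\mathbf p(y)w(x,y)$. Then
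$$\pi'(x,y)-\pi(x,y)=C(x,y)\big(a(x)-a(y)-\xi(x,y)\big).\tag{3}$$
Consider the random walk on $\mathcal X\sqcup\mathcal Y$ with transitions $P(u,v)=C(u,v)/C(u)$, where $C(u)=\sum_vC(u,v)>0$.

**Lemma 3.2.** *Let $\min a\le t<t'\le\max a$. If the walk leaves the window $S=\{t<a<t'\}$ in expected time at most $\tau$ from every starting point, then $t'-t\le(1+2\tau)\epsilon$.*

See Appendix A for the proof. We apply the lemma by finding a measure $\nu$ such that windows of $\nu$-mass at most $\nu_0$ have exit time at most $\tau$. Cutting the range of $a$ into equal windows then gives
$$\operatorname{osc}a\le(1+2\tau)\,\epsilon\,\lceil|\nu|/\nu_0\rceil,\tag{4}$$
where $|\nu|$ is the total mass.

## 4 Stability for low-dimensional generators

Suppose now that each $x$ has a latent code in the unit ball of $\mathbb R^k$. Let $K_{r,k}$ be the supremum defining $K_r$, restricted to costs in $[0,1]$ that are 1-Lipschitz in the code. The data remain arbitrary.

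**Theorem 4.1.** *For $0<\lambda\le1/2$,*
$$K_{1,k}\asymp\lambda^{-k},\qquad \lambda^{-k/(k+1)}\lesssim K_{2,k}\lesssim\lambda^{-k/(k+1)}\log(1/\lambda).$$

The proof is in Appendix D. The lower bounds use the distance cost of Wasserstein GANs. We do not know whether the logarithm is needed.

### 4.1 Bounds that are uniform in the regularization weight

All these constants blow up as $\lambda\to0$, so we ask whether a weaker modulus survives. Let the data and the outputs of two generators $G,G'$ lie in the unit ball of $\mathbb R^d$, with costs $c=\frac12|G(x)-y|^2$ and $c'=\frac12|G'(x)-y|^2$. Let $\omega_d(\delta)$ be the supremum of $\mathsf D(c,c')$ over all such instances with $\max_x|G(x)-G'(x)|\le\delta$, and over all $0<\lambda\le1$.

**Theorem 4.2.** *For both KL and norm-2, and for $0<\delta\le1/2$,*
$$\omega_2(\delta)\asymp\frac1{\log^2(1/\delta)},\qquad\omega_d(\delta)\asymp1\quad(d\ge3).$$

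The proof is in Appendix E. The squared logarithm comes from the following fact, proved in Appendix F.

**Lemma 4.3.** *Let $J\subset\mathbb Z$ be finite, and let points $z_j\in\mathbb R^2$ satisfy $|z_j-z_l|^2\ge|j-l|$ for $j,l\in J$. If $R=1+\operatorname{diam}\{z_j\}$, then $|J|\lesssim R^2/\log^2(e+R)$.*

## References

[1] M. Sanjabi, J. Ba, M. Razaviyayn, J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. NeurIPS, 2018.

[2] M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. AISTATS, 2018.

[3] J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. Linear Algebra Appl., 1989.

[4] G. Deligiannidis, V. De Bortoli, A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. Ann. Appl. Probab., 2024.

[5] G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.

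[6] V. Divol, J. Niles-Weed, A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855.

[7] D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.

[8] A. González-Sanz, M. Nutz. Stability of quadratically regularized optimal transport. arXiv:2605.27883.

[9] M. Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. SIAM J. Math. Anal., 2025.

[10] W. Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.

[11] S. Eckstein, M. Nutz. Convergence rates for regularized optimal transport via quantization. Math. Oper. Res., 2024.

[12] H. Whitney. A function not constant on a connected set of critical points. Duke Math. J., 1935.

[13] A. S. Besicovitch, I. J. Schoenberg. On Jordan arcs and Lipschitz classes of functions defined on them. Acta Math., 1961.

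[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[15] P. G. Doyle, J. L. Snell. *Random Walks and Electric Networks.* MAA, 1984.

[16] A. R. Butz. Alternative algorithm for Hilbert's space-filling curve. IEEE Trans. Comput., 1971.

## A Proof of Lemma 3.2

Write $\nabla H=H(x)-H(y)$ and $\mathcal LH(u)=\sum_vC(u,v)(H(u)-H(v))$. The plans have the same marginals, so $\sum_{x,y}(\pi'-\pi)\nabla H=0$ for every $H$. By (3),
$$|\langle a,\mathcal LH\rangle|=\Big|\sum_{x,y}C\,\xi\,\nabla H\Big|\le\epsilon\sum_{x,y}C|\nabla H|.\tag{5}$$
Taking $H$ to be the indicator of one vertex gives $|Pa-a|\le\epsilon$.

Now let $H(u)$ be the probability that the first vertex outside $S$ visited from $u$ has $a\ge t'$. Then $\mathcal LH$ is zero on $S$, nonnegative on $\{a\ge t'\}$ and nonpositive on $\{a\le t\}$. Its sums over the last two sets are $\pm\mathcal E$, where $\mathcal E=\sum_{x,y}C(\nabla H)^2$. Hence $\langle a,\mathcal LH\rangle\ge(t'-t)\mathcal E$.

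Let $f=H(1-H)$, and let $T$ be the expected exit time. Both vanish outside $S$. On $S$ we have $\mathcal LT(u)=C(u)$ and $\mathcal Lf(u)=\sum_vC(u,v)(H(u)-H(v))^2$. Therefore
$$\sum_uC(u)f(u)=\langle f,\mathcal LT\rangle=\langle T,\mathcal Lf\rangle\le2\tau\mathcal E.$$
Since $0\le H\le1$,
$$|\nabla H|\le H(x)+H(y)-2H(x)H(y)=(\nabla H)^2+f(x)+f(y).$$
So (5) gives $(t'-t)\mathcal E\le(1+2\tau)\epsilon\,\mathcal E$, which proves the lemma if $\mathcal E>0$.

If $\mathcal E=0$, then $H$ takes exactly the values 0 and 1, and $w=0$ between the two classes. This forces $r>1$ and $V,V'\le0$ on those pairs. Optional stopping and $|Pa-a|\le\epsilon$ give $a\ge t'-\tau\epsilon$ on $\{H=1\}$ and $a\le t+\tau\epsilon$ on $\{H=0\}$.

Suppose that $t'-t>(1+2\tau)\epsilon$. Then $V'=V+\nabla a-\xi<0$ whenever $H(x)=0$ and $H(y)=1$. Subtracting a small positive constant from $\phi'$ and $\psi'$ on $\{H=1\}$ therefore leaves $M(V')$ unchanged. It also reduces $\operatorname{osc}a$, which contradicts minimality. $\square$

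## B Proof of the upper bounds in Theorem 3.1

### B.1 Powers $1<r\le2$

By (2), $V$ and $V'$ lie in $[-2\Delta,\lambda+2\Delta]$. Since $\beta\ge1$, the function $M$ is convex, and $M(-2\Delta)=0$. Hence
$$\frac{M(V)}{\lambda+4\Delta}\le w\le\frac{\beta(\lambda+2\Delta)^{\beta-1}}{\lambda^\beta}.$$
As $M(V)$ averages to one on each row and column, $P(u,v)\le\kappa\mu(v)$ with $\kappa=\beta(1+4\Delta/\lambda)^\beta$. A set of $\mu$-mass at most $1/(2\kappa)$ therefore has exit time at most 2. By Lemma 3.2,
$$\text{every window longer than }5\epsilon\text{ has }\mu\text{-mass greater than }1/(2\kappa).\tag{6}$$
Since $|\mu|=2$, we get $\operatorname{osc}a\le5\lceil4\kappa\rceil\epsilon\le25\kappa\epsilon$. $\square$

### B.2 The KL regularizer

Along $c+s\xi$, the normalized potentials are smooth in $s$ by the implicit function theorem. In this subsection, $a$ denotes their derivative divided by $\epsilon$. It suffices to prove $\operatorname{osc}a\lesssim E^{1/3}$, where $E=e^{\Delta/\lambda}$.

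The current plan satisfies $A(x)B(y)/E\le\pi(x,y)\le A(x)B(y)$ for some positive $A,B$. For an interval $U$, write $A(U)=\sum_{a(x)\in U}A(x)$, and similarly $B(U)$. Say that a pair *crosses* $t$ if exactly one of $a(x),a(y)$ exceeds $t$.

The derivative of the plan is $\pi(\epsilon\nabla a-\xi)/\lambda$ and has zero marginals. Testing it with the indicator of $\{a>t\}$ gives $\sum_{\text{crossing}}\pi(|\nabla a|-1)\le0$. Thus
$$\sum_{\text{crossing}}A(x)B(y)(|\nabla a|-1)_+\le E\big[A((t,t+1])B((t-1,t])+A((t-1,t])B((t,t+1])\big].$$
For $\min a\le t<\max a$, some pair crosses $t$, so the right side is positive.

Take the levels $\min a+4i$ in this range. By the symmetry between $A$ and $B$, we may assume that the first product is the larger one at half of them or more. Call these levels $t_1<\dots<t_n$, so that $n\ge\operatorname{osc}a/8$. We may assume $n\ge4$. With $A_j=A((t_j,t_j+1])>0$ and $B_j=B((t_j-1,t_j])>0$, we obtain
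$$\sum_{i\le j\le l}(l-i)B_iA_l+\sum_{i<j<l}(l-i)A_iB_l\le2EA_jB_j\quad\text{for each }j.\tag{7}$$

Single terms of the first sum give $B_i\le2EB_j$ for $i<j$, and $A_l\le2EA_j$ for $l>j$. For $1<j<n$, the terms $A_iB_{j+1}$ and $A_{j-1}B_l$ of the second sum then give $A_i\le4E^2A_j$ and $B_l\le4E^2B_j$.

Let $\rho_j$ be proportional to $\sqrt{A_jB_j}$, with $\sum\rho_j=1$. These comparisons, and the AM–GM inequality in (7), show that
$$\rho_j\ge\frac1{4nE^2},\qquad\sum_{i<j<l}(l-i)\rho_i\rho_l\le E\rho_j^2\qquad(1<j<n).$$
Both statements survive reversing the indices. So we may assume that a median $j_0$ of $\rho$ satisfies $j_0\le(n+1)/2$.

Put $T_j=\sum_{l>j}\rho_l$. For $j_0<j\le n-2$ we have $(j-j_0)T_j\le2E\rho_j^2$. Hence either $T_j\le T_{j-1}/4$, or
$$\sqrt{T_{j-1}}-\sqrt{T_j}\ge\frac{\rho_j}{3\sqrt{T_j}}\ge\sqrt{\frac{j-j_0}{18E}}.$$
The first case occurs $O(\log(nE))$ times, because $T_{n-2}\ge1/(4nE^2)$. The second occurs $O(E^{1/3})$ times, because the left sides sum to at most one. Thus $n\lesssim E^{1/3}+\log(nE)$, and so $n\lesssim E^{1/3}$. $\square$

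## C Proof of the lower bounds in Theorem 3.1

### C.1 Chains and the case $r\le2$

**Lemma C.1.** *Let $n\ge4$ be even, and let $\mathcal X$ and $\mathcal Y$ be the odd and the even integers in $[0,n]$. Write $L=|x-y|$. Suppose that, for some $c_0$ and $\sigma>0$:*

- *if $L=1$, then $c=c_0$ and $\xi=\sigma(x-y)$;*
- *if $L\ge3$, then $|\xi|\le\sigma L$ and $c-c_0\ge3\sigma L+g(L)$.*

*Assume $g\ge\lambda n^{r-1}$ if $r>1$, and $\sum_{3\le L\le n}L^2e^{-g(L)/\lambda}\le1/10$ if $r=1$. Then there are weights for which both optimal discriminators are unique up to constants and $a(n)-a(0)\ge n\sigma/2$.*

*Proof.* Let $r>1$. Put mass $1/n$ on each consecutive pair, and let $\mathbf q,\mathbf p$ be the marginals. The density is $n/2$ on the two end pairs and $n/4$ on the others. Take $\phi=c_0+\lambda(n/4)^{r-1}$, and take $\psi=0$ except for
$$\psi(0)=\psi(n)=\lambda(n/4)^{r-1}-\lambda(n/2)^{r-1}.$$
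This gives the correct density for $L=1$, and $V\le-3\sigma L$ for $L\ge3$, so it is optimal. With $a(u)=\sigma u$, we have $V'=V$ for $L=1$ and $V'<0$ otherwise. So this pair is optimal for $c'$. The common support is connected, which gives uniqueness.

Let $r=1$. Take $\pi=e^{(c_0-c)/\lambda}$, omitting the normalizing factor, and let $\mathbf q,\mathbf p$ be its marginals. For $s\in[\frac12,\frac32]^n$, put $a(u)=\sigma(s_1+\dots+s_u)$ and $\pi'=\pi e^{(\nabla a-\xi)/\lambda}$. Then $\pi'$ has the marginals of $\pi$ if and only if
$$F_j(s)=\sum_{\min(x,y)<j\le\max(x,y)}\operatorname{sgn}(x-y)\,(\pi'-\pi)(x,y)=0\qquad(1\le j\le n).$$

Let $s_j\in\{\frac12,\frac32\}$ and $\chi=\min(1,\sigma/\lambda)$. The pair $\{j-1,j\}$ contributes a term with the sign of $s_j-1$ and size at least $1-e^{-\sigma/(2\lambda)}\ge\chi/3$. For each $L\ge3$ there are at most $L$ terms, each of size at most $3L\chi e^{-g(L)/\lambda}$. These total at most $3\chi/10$.

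So $F_j$ has opposite signs on the faces $s_j=\frac12$ and $s_j=\frac32$. The Poincaré–Miranda theorem gives a common zero of the $F_j$ in the cube. $\square$

Now take $c_0=\sigma$, and $c=c'=\Delta$ for $L\ge3$. Then $\epsilon=\sigma$, and we may use $g=\Delta-4\sigma n$. For small $\sigma$, the lemma applies with $n\asymp(\Delta/\lambda)^\beta$ if $r>1$, and with $n\asymp e^{\Delta/(3\lambda)}$ if $r=1$. This proves the lower bounds for $r\le2$.

Here and below, if the required $n$ is too small for the construction, we use instead the ratio $\mathsf D/\epsilon=1$ given by singleton sets.

### C.2 The case $r>2$

Fix $n\ge2$, and let $\sigma\to0$ with everything else fixed. Take an alternating cycle with $2n$ vertices, and add one hub to each of $\mathcal X$ and $\mathcal Y$. The hubs have weight $\zeta$, and the other vertices have weight $(1-\zeta)/n$.

Set $V=\sigma$ on the cycle edges, $V=\lambda(1-\zeta)^{1-r}$ between a hub and a non-hub, and $V=-\lambda$ elsewhere. The marginal equations reduce to
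$$\frac{\zeta}{1-\zeta}+\frac{2(1-\zeta)}{n}M(\sigma)=1,$$
which has a solution $\zeta\to1/2$. Since $(1+2^{r-1})\lambda<\Delta$, we can take $c=\text{const}-V$ inside $(0,\Delta)$ with a fixed margin.

On the cycle, let $a$ be $\sigma$ times the distance from a fixed vertex, so that its oscillation is $n\sigma$. Off the cycle edges, put $c'=c$, that is, $V'=V+\nabla a$. By the intermediate value theorem, we can choose $a\in[0,n\sigma]$ at each hub so that the hub's marginal is unchanged.

If we keep the old density on the cycle edges, the other marginals have errors $O(\sigma)$ that sum to zero on each side. The cycle is connected, so these errors can be cancelled by changing the density on its edges by $O(\sigma)$. Because $\beta<1$, this change is $o(M(\sigma))$, and it corresponds to $V'=(1+o(1))\sigma$.

Define $c'=c+\nabla a+V-V'$ on the cycle edges. Then $\epsilon=(1+o(1))\sigma$, and both plans have connected support. Hence $K_r\ge n$ for every $n$. $\square$

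## D Proof of Theorem 4.1

### D.1 Upper bounds

The class of costs is convex. By subdividing the segment from $c$ to $c'$ and using Theorem 3.1, we may assume $\|V'-V\|_\infty\le\lambda/2$.

**KL.** Choose a $\lambda$-net of the codes with $O(\lambda^{-k})$ points. If $\tilde x$ is a net point within $\lambda$ of $x$, then by (1),
$$P(x,y)\le e\,\mathbf p(y)m(x,y)\le e^3\mathbf p(y)m(\tilde x,y).$$
Let $\nu(y)=\sum_{\tilde x}\mathbf p(y)m(\tilde x,y)$, so that $|\nu|\lesssim\lambda^{-k}$. If $\nu(S)\le e^{-3}/2$, each step from $\mathcal X$ leaves $S$ with probability at least $1/2$. Now apply (4) with $\tau=4$.

**Norm-2.** Let $s(x)=\sum_y\mathbf p(y)m(x,y)^2$, and define $s(y)$ symmetrically. By (2), $1\le s\le1+2/\lambda$. We have $w\le1/\lambda$, with equality where $m\ge1/2$. By Cauchy–Schwarz, $\mathbf p\{m(x,\cdot)\ge1/2\}\ge1/(4s(x))$, and likewise for columns. Therefore $P(u,v)\le4s(u)\mu(v)$.

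Let $\nu=s\mu$, so that $|\nu|=4I_2(\pi)$, and suppose $\nu(S)\le1/8$. Put $\Phi=1+\log s$ on $S$ and $\Phi=0$ elsewhere. For $u\in S$,
$$P\Phi(u)-\Phi(u)\le-1+\sum_{v\in S}P(u,v)\Big(1+\log\frac{s(v)}{s(u)}\Big)\le-1+\sum_{v\in S}P(u,v)\frac{s(v)}{s(u)}\le-\frac12.$$
The exit time is thus at most $2\max\Phi$, and (4) gives $\operatorname{osc}a\lesssim\epsilon\,I_2(\pi)\log(1/\lambda)$.

To bound $I_2(\pi)$, partition the codes into $n\lesssim h^{-k}$ cells $U$ of diameter at most $h$. Let $\pi_0$ be an unregularized optimal plan, and put $\tilde\pi(x,y)=\mathbf q(x)\pi_0(U,y)/\mathbf q(U)$ for $x\in U$. This plan costs at most $h$ more than $\pi_0$, and
$$2I_2(\tilde\pi)=\sum_{U,y}\frac{\pi_0(U,y)^2}{\mathbf q(U)\mathbf p(y)}\le n.$$
Hence $\lambda I_2(\pi)\le h+\lambda n/2$. Taking $h=\lambda^{1/(k+1)}$ gives $I_2(\pi)\lesssim\lambda^{-k/(k+1)}$. $\square$

### D.2 Lower bounds

We need a long chain that stays away from itself.

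**Lemma D.1.** *Let $d\ge2$ and $b\ge1$ be integers. Put $\gamma=b^{-2}$ if $d=2$, and $\gamma=1$ otherwise. There is a self-avoiding nearest-neighbor path $z_0,\dots,z_n$ in $\mathbb Z^d\cap[0,9\cdot2^b]^d$, with $n\asymp2^{db}$ even and $z_i\in(2\mathbb Z)^d$ for even $i$, such that for $L=|i-j|\ge1$,*
$$|z_i-z_j|\gtrsim1+\log L+\sqrt{\gamma\,2^{(2-d)b}L}.$$

*Proof.* The discrete Hilbert curve [16] is a nearest-neighbor ordering of $\{0,\dots,2^b-1\}^d$ that visits each dyadic subcube consecutively. Stretch every axis so that the gap between $i-1$ and $i$ becomes
$$\ell_j=2\big\lceil j+1+\sqrt\gamma\,2^{\,b-d(b-j)/2}\big\rceil,$$
where $2^j$ is the largest power of two dividing $i$. Join consecutive points by straight lattice segments.

The $\ell_j$ are nondecreasing, and $\ell_j\le6\cdot2^j$. The side of the stretched cube is $\sum_{j<b}2^{b-1-j}\ell_j\le9\cdot2^b$. Call a stretched subcube of original side $2^v$ a $v$-box. Each $j$-box is left at most once, so the path has length at most $\sum_{j<v}2^{d(v-j)}\ell_j\le12\cdot2^{dv}$ inside a $v$-box. In particular, $2^{db}\le n\le12\cdot2^{db}$.

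For $v<b$, the $v$-boxes are products of intervals separated by gaps of at least $\ell_v$. Take two points of the path at distance less than $\ell_v/3$. If both are within $\ell_v/3$ steps of a $v$-box, it is the same box. Otherwise one of them lies on a connecting segment, more than $\ell_v/3$ from both ends. The other then lies on a segment joining the same two boxes, and there is only one such segment. In both cases $L\le16\cdot2^{dv}$.

For $L>16$, take the largest $v$ with $16\cdot2^{dv}<L$. The distance is then at least $\ell_v/3$, which gives the claim. For $L\le16$, it suffices that the distance is at least one. $\square$

The path goes straight at odd indices, and nonconsecutive points of opposite parity are at distance at least $\sqrt5$. Center the path and scale it by $h=2^{-b}/(10\sqrt d)$, so that it lies in the ball of radius $1/2$. Use its odd points as codes and generated points, and its even points as data.

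Take $d=k$, using a straight path when $k=1$. Let the cost be half the Euclidean distance, and move each generated point forward along the path by $2\sigma$. For small $\sigma$, both costs are in the class, and $\epsilon=\sigma$. Moreover $c-c_0\gtrsim h\log L$ for $L\ge3$.

For KL, choose $h$ to be a large constant multiple of $\lambda$, up to dyadic rounding. Lemma C.1 then applies with $g(L)=7\lambda\log L$. For norm-2, choose $h$ to be a large multiple of $\lambda^{1/(k+1)}$, so that it applies with $g=\lambda n$. In both cases $\mathsf D/\epsilon\ge n/2\asymp h^{-k}$. $\square$

## E Proof of Theorem 4.2

### E.1 Lower bounds

Use the scaled path of Appendix D.2 with $b=\lceil\log_2(1/\delta)\rceil$, and move each generated point forward by $\sigma/h$. After removing a constant that only affects $\phi'$, the change $\xi$ has the form required by Lemma C.1. For $L\ge3$, we have $c-c_0\gtrsim\gamma2^{-db}L$.

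Let $\sigma$ be a small constant multiple of $\gamma2^{-db}$, so that $\sigma/h\le\delta$. Lemma C.1 applies for all sufficiently small $\lambda$, and gives $\mathsf D\ge n\sigma/2\gtrsim\gamma$. Since $\mathsf D\le20$ always, this also settles $d\ge3$.

### E.2 Reduction of the planar upper bound

We may assume that $\delta$ is small. Put $\eta=\delta^{1/6}$, and note that $\epsilon\le2\delta\le\eta/2$. We show below that either $\operatorname{osc}a\lesssim\eta$, or there are a set $J\subset\mathbb Z$ with $|J|\gtrsim\operatorname{osc}a/\eta$ and pairs $(x_j,y_j)_{j\in J}$ such that
$$Q_{jl}:=c(x_j,y_l)+c(x_l,y_j)-c(x_j,y_j)-c(x_l,y_l)\ge\eta|j-l|.\tag{8}$$

This suffices. Indeed $Q_{jl}=\langle G(x_j)-G(x_l),y_j-y_l\rangle$, so the points $z_j=(G(x_j)+y_j)/(2\sqrt\eta)$ satisfy $|z_j-z_l|^2\ge|j-l|$. Their diameter is at most $2/\sqrt\eta$. Lemma 4.3 gives $|J|\lesssim\eta^{-1}\log^{-2}(1/\eta)$, and hence $\operatorname{osc}a\lesssim\log^{-2}(1/\delta)$.

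For both regularizers we use the equality of marginals, in the form
$$\sum_{\text{pairs crossing }t}\operatorname{sgn}(\nabla a)\,(\pi'-\pi)=0.\tag{9}$$
Crossing is defined as in Appendix B.2. By (3), a term can be negative only if $|\nabla a|<\epsilon$. Write $\hat\pi=\max(\pi,\pi')$.

### E.3 Choosing the pairs for norm-2

Let $(t-\eta/2,t+\eta/2)$ lie in $[\min a,\max a]$. By (6), this window has $\mu$-mass $\gtrsim\lambda\eta/\delta$. The pairs with an end in the window therefore have $\pi$-mass $\gtrsim\lambda\eta/\delta$.

Call a pair *near* if both $a(x)$ and $a(y)$ are within $3\eta$ of $t$. A pair that has an end in the window and is not near crosses one of the levels $t\pm\eta$. It also has $|V'-V|\ge\eta$, so $|\pi'-\pi|\ge\eta\pi/5$, because $V\le5$ by (2). In (9) at these two levels, all negative terms come from near pairs. Consequently, the near pairs have $\hat\pi$-mass $\gtrsim\lambda\eta^2/\delta$.

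Partition $\mathcal X$ into $O(\eta^{-2})$ cells whose images under $G$ have diameter at most $\eta$. Some cell carries near $\hat\pi$-mass $\gtrsim\lambda\eta^4/\delta=\lambda\eta^{-2}$. For small $\delta$, its $\mathbf q$-weight is therefore at least $\lambda/\eta$. Choose a near pair $(x_t,y_t)$ with $x_t$ in this cell and $\hat\pi(x_t,y_t)>0$. Then $V(x_t,y_t)\ge-7\eta$.

By (1), $V(\cdot,y)$ and $V'(\cdot,y)$ vary by $O(\eta)$ on the cell. The column equations $\sum_x\mathbf qV_+=\sum_x\mathbf qV'_+=\lambda$ thus give $V(x_t,y),V'(x_t,y)\le O(\eta)$ for every $y$.

For $t<t'$, the identity $V=V'-\nabla a+\xi$ improves this to $V(x_{t'},y_t)\le O(\eta)-(t'-t)$. Hence
$$V(x_t,y_t)+V(x_{t'},y_{t'})-V(x_t,y_{t'})-V(x_{t'},y_t)\ge t'-t-O(\eta).$$
The left side is the quantity $Q$ in (8). Spacing the levels by a large constant multiple of $\eta$ completes this case.

### E.4 Choosing the pairs for KL

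If $\lambda\ge\eta/2$, apply Theorem 4.1 with codes $(G(x),G'(x))/2\in\mathbb R^4$, after dividing the costs and $\lambda$ by 4. This gives $\operatorname{osc}a\lesssim\delta\eta^{-4}\le\eta$. So we may assume $\eta\ge\epsilon+\lambda$.

Take the levels $t_j=\min a+14\eta j$ for $0\le j<n=\lceil\operatorname{osc}a/(14\eta)\rceil$. Call a pair *long* if $|\nabla a|>\eta$, and *short* otherwise. In (9), a long pair contributes at least $\hat\pi/2$. A short pair contributes at most $e^{2\eta/\lambda}\pi$ in absolute value.

Split the short pairs crossing $t_j$ by the sign of $\nabla a$. Let $\mathcal S_j$ be the class with the larger $\pi$-mass, and call this mass $W_j$. Then
$$\hat\pi(\text{long pairs crossing }t_j)\le4e^{2\eta/\lambda}W_j\le e^{4\eta/\lambda}W_j.\tag{10}$$
Some pair crosses $t_j$, so $W_j>0$.

Say that $j<l$ *conflict* if $W_i>\max(W_j,W_l)$ for all $j<i<l$. An index conflicts with at most one index on each side whose $W$ is no larger than its own. Coloring greedily in increasing order of $W$ therefore uses three colors. So there is a conflict-free set $J_0$ of at least $n/6$ indices whose classes $\mathcal S_j$ have the same sign.

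For $j\in J_0$, sample $(x_j,y_j)$ independently from $\pi$ conditioned on $\mathcal S_j$. Fix $j<l$ in $J_0$, and choose $i$ between them with $W_i\le\max(W_j,W_l)$. The pairs $(x_j,y_l)$ and $(x_l,y_j)$ are both long and both cross $t_i$. One of them, determined by the common sign, also crosses both $t_j$ and $t_l$. By (10),
$$\sum_{\mathcal S_j\times\mathcal S_l}\hat\pi(x_j,y_l)\,\hat\pi(x_l,y_j)\le e^{8\eta/\lambda}W_i\min(W_j,W_l)\le e^{8\eta/\lambda}W_jW_l.$$
We also have
$$\pi'(x_l,y_j)\ge e^{(14(l-j)-3)\eta/\lambda}\pi(x_l,y_j),\qquad\pi(x_j,y_l)\pi(x_l,y_j)=e^{-Q_{jl}/\lambda}\pi(x_j,y_j)\pi(x_l,y_l).$$
Hence $\mathbb E\,e^{-Q_{jl}/\lambda}\le e^{(11-14(l-j))\eta/\lambda}$. By Markov's inequality, (8) fails for $j,l$ with probability at most $e^{-2(l-j)}$.

The expected number of failures is at most $|J_0|/6$. Choose an outcome with no more failures than this, and delete one index for each failure. The remaining set $J$ satisfies (8), and $|J|\ge n/8$. $\square$

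## F Proof of Lemma 4.3

Let $\ell(R)=R/\log(e+R)$, which is increasing. Let $A$ be the maximum of $\sqrt{|Y|}/\ell(1+\operatorname{diam}Y)$ over nonempty subsets $Y$ of the points. It suffices to bound $A$, so we replace the point set by a maximizer $Z$ and put $R=1+\operatorname{diam}Z$. Every subset satisfies $|Y|\le1+(\operatorname{diam}Y)^2$, so we may assume $R\ge4$ and $A\ge1$.

Let $\mathbb B$ be the disc of radius $R$ centered at a point of $Z$. For $s\in[\sqrt R,R]$ and $u\in[0,1)$, assign $z_j$ to the block $\lfloor j/s^2+u\rfloor$. Let $\Gamma$ be the union of:

- the circle $\partial\mathbb B$;
- the set $\mathbb B\cap\{\operatorname{dist}(\cdot,Z)=s\}$;
- the parts in $\mathbb B\cap\{\operatorname{dist}(\cdot,Z)\le s\}$ of the closed Voronoi edges between points of different blocks.

This is a finite union of segments and circular arcs.

We first choose $s,u$ so that $\Gamma$ is short. Let $e_{jl}$ be the length in $\mathbb B$ of the Voronoi edge between $z_j$ and $z_l$, and put $d_{jl}=|z_j-z_l|$. The triangles with this base and apex $z_j$ or $z_l$ have area $e_{jl}d_{jl}/4$ each. All these triangles lie in $\mathbb B$ and have disjoint interiors, so $\sum_{j<l}e_{jl}d_{jl}\le2\pi R^2$.

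The edge contributes to $\Gamma$ only if $s\ge d_{jl}/2$, and then only for a fraction at most $|j-l|/s^2\le d_{jl}^2/s^2$ of the shifts $u$. Using the coarea formula for the level sets, we get
$$\int_{\sqrt R}^R\!\int_0^1\operatorname{len}\Gamma\,du\,ds\le2\pi R^2+\pi R^2+2\sum_{j<l}e_{jl}d_{jl}\le7\pi R^2.$$
Since $\int_{\sqrt R}^Rds/s=\frac12\log R$, we can fix $s,u$ with $s\operatorname{len}\Gamma\le14\pi R^2/\log R$.

Next we count the points in each component of $\mathbb B\setminus\Gamma$. Let $U$ be a component that meets $Z$, and put $Y=U\cap Z$ and $D=\operatorname{diam}U$. Every point of $Z$ is at distance at least $1/2$ from $\Gamma$, so $D\ge1+\operatorname{diam}Y$. The set $U$ lies in $\{\operatorname{dist}(\cdot,Z)<s\}$, and therefore in the Voronoi cells of a single block. Thus $|Y|\le s^2+1\le4s^2$.

If $D\ge\sqrt s$, then $\log(e+D)\ge\frac14\log R$, and
$$|Y|\le2s\sqrt{|Y|}\le2sA\,\ell(D)\le\frac{8AsD}{\log R}.$$
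If $D<\sqrt s$, then $|Y|\le D^2\le sD/R^{1/4}\le4sD/\log R$, so the same bound holds.

The diameter of a component is at most the length of its boundary, and each arc of $\Gamma$ borders at most two components. Summing over the components gives
$$\frac{A^2R^2}{\log^2(e+R)}=|Z|\le\frac{16As\operatorname{len}\Gamma}{\log R}\le\frac{224\pi AR^2}{\log^2R}.$$
Since $\log(e+R)\le2\log R$, we conclude that $A\le896\pi$. $\square$
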